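# Low-dimensional topology of context length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure transformers (one head, monotonic activations, no skip connections) of width 3 on sequences whose tokens lie on a link. The task is to label each token by its component. Ren and Lim showed that attention can unlink data presented one point at a time. We ask what happens when $n$ points are presented together. Allowing a fixed prompt and deep feedforward sublayers, we determine exactly which maps these models approximate, for every $n$ and every width $d\ge2$. Up to reflection and uniform limits, they are the maps reached from the identity by a symmetric homotopy in which tokens never collide. It follows that pure transformers are universal at $n=1$, that linking numbers are the only obstruction at $n=2$, and that every Milnor invariant of length at most $n$ is an obstruction at length $n$. The Hopf link, the Borromean rings and the Whitehead link can be labelled up to context lengths of exactly 1, 2 and 3. Every positive integer is such a threshold for some link, and every odd one for a two-component link. A second head removes the obstruction.

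## 1. Introduction

Some linking can be seen two points at a time, and some cannot. The Gauss integral detects the Hopf link from pairs of points, but it misses the Borromean rings. Milnor (1954, 1957) introduced invariants $\bar\mu(I)$ of increasing length $|I|$ to capture such higher-order linking. We show that, for a narrow transformer, this length is a context length.

Ren and Lim (2026) proved that a width-3 feedforward network with monotonic activations cannot classify two curves with nonzero linking number. They also showed that an attention head, given two copies of a data point, can fold a coordinate. On this basis their *pure transformer* ranks alongside ResNets.

A transformer ordinarily receives several different points, however. Give it two points of the Hopf link and ask which ring each lies on. This looks like the same problem posed twice, yet no pure transformer solves it.

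The reason is that one head moves all the tokens of a given context by the gradient of a convex function, so it cannot pass one token through another. But the motion depends on the context, so a strand can pass through any part of the link on which no token sits. The $n$ tokens therefore act as $n$ probes of the link.

**Our contributions.**

1. **Exact expressivity.** We identify the uniform closure of width-$d$ pure transformers at every context length (Theorem 4.1). With one data token they approximate every continuous map into $\mathbb R^d$ (Corollary 4.3).
2. **Higher-order obstructions.** A nonzero Milnor invariant of length $n$ prevents labelling at context length $n$, whatever the depth or prompt (Theorem 4.4).
3. **Sharp thresholds.** We prove the converse for $n\le3$, and construct links with any prescribed threshold (Theorems 4.6 and 4.7).
4. **Remedies.** A second head suffices for every link. For links such as the Hopf link, additive positional encodings must grow like $n^{1/3}$ (Section 5).

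**Table 1.** Token labelling at width 3. FM is a monotonic feedforward network. The remaining columns are pure transformers at context length $n$.

| Link | First nonzero invariant | FM | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|:-:|:-:|:-:|:-:|:-:|
| Unlink | none | ✓ | ✓ | ✓ | ✓ | ✓ |
| Whitehead link | $\bar\mu(1122)$ | ✗ | ✓ | ✓ | ✓ | ✗ |
| Borromean rings | $\bar\mu(123)$ | ✗ | ✓ | ✓ | ✗ | ✗ |
| Hopf link | $\bar\mu(12)$ | ✗ | ✓ | ✗ | ✗ | ✗ |

## 2. Related Work

The closest result is Theorem 5.3 of Ren and Lim (2026), which produces a fold from attention. They announce a sequel involving Milnor invariants, which we have not seen. Other limits of narrow monotonic feedforward networks appear in Hwang (2023) and Chu and Weinkove (2026).

Universality theorems for transformers use $L^p$ error (Yun et al., 2020; Cheng et al., 2025) or representations wider than the data (Petrov et al., 2024; Furuya et al., 2025, 2026). Agrachev and Letrouit (2024) observe that equivariant flows preserve coincidences among tokens, and prove that generic ones interpolate finite data subject to this constraint. We treat uniform approximation on continuous families of sequences with no spare width, where global obstructions appear.

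Several ideas are borrowed. Attention as the gradient of log-sum-exp is in Ramsauer et al. (2021). Our construction simulates the sum layers of Zaheer et al. (2017) and splits flows as in Li et al. (2023). The passage from links to configuration spaces is due to Koschorke (1997). Fleming and Yasuhara (2009) use parallel copies to handle repeated indices. The principle that a few points cannot detect a Brunnian modification on more strands comes from embedding calculus (Budney et al., 2017).

## 3. The Hopf Link: A Two-Token Example

> Question: *Up to what sequence length can a width-3 pure transformer label every token on a link?*

### 3.1 Pure Transformers and Token Labelling

For a list of tokens $\mathbf z=(z_j)$ in $\mathbb R^d$, put
$$\operatorname{att}_{\mathbf z}(q)=\frac{\sum_j e^{\langle q,z_j\rangle}z_j}{\sum_j e^{\langle q,z_j\rangle}}=\nabla_q\log\sum_j e^{\langle q,z_j\rangle}.$$

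**Definition 3.1 (Pure transformer).** A *width-$d$ pure transformer* $T$ is a finite composition of layers of three kinds:

- tokenwise affine maps of $\mathbb R^d$;
- tokenwise continuous, coordinatewise monotonic activations;
- attention layers $z_i\mapsto\operatorname{att}_{\mathbf z}(Az_i+a)$.

A fixed, possibly empty, list of *prompt* tokens is appended to the input $\mathbf x=(x_1,\dots,x_n)$. We write $T_i(\mathbf x)$ for the final position of the $i$th input token.

Definition A.3 of Ren and Lim is the case with no prompt and with the three kinds of layer in strict rotation. There $A=W_KW_Q^{\mathsf T}/\sqrt{d_k}$, and $W_V$ is absorbed into the next affine map. Our impossibility results thus cover their model. Our constructions use the prompt, and use many feedforward layers between attention layers.

**Definition 3.2 (Labelling).** Let $X=X_1\sqcup\dots\sqcup X_c\subset\mathbb R^d$ be a union of compact classes, and let $K\subset X^n$. An affine argmax head has disjoint open convex decision regions $D_1,\dots,D_c$. A map $T:K\to(\mathbb R^d)^n$ *labels* $K$ if, for some such head, $T_i(\mathbf x)\in D_a$ whenever $x_i\in X_a$. The *critical length* $n^*(X)$ is the supremum of the $n$ for which some pure transformer labels $X^n$.

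The transformer may depend on $n$. Moving an input token into the prompt shows that success at length $n$ implies success at all shorter lengths.

### 3.2 Attention and Token Collisions

From now on, $K\subset(\mathbb R^d)^n$ is compact and invariant under permutations of the tokens. We fix a reflection $R$ of $\mathbb R^d$, acting tokenwise.

**Definition 3.3 (Token isotopy).** A permutation-equivariant map $\Phi:K\to(\mathbb R^d)^n$ is *isovariant* if
$$\Phi_i(\mathbf x)=\Phi_j(\mathbf x)\iff x_i=x_j .$$
A *token isotopy* is a continuous homotopy $H^t$, $t\in[0,1]$, of isovariant maps, with $H^0$ the inclusion.

**Lemma 3.4 (No passing).** On $K$, every pure transformer is a uniform limit of maps $H^1$ or $RH^1$, where $H$ is a token isotopy.

*Proof.* Call $g:\mathbb R^d\to\mathbb R^d$ a monotone operator if $\langle g(y)-g(y'),y-y'\rangle\ge0$ for all $y,y'$. Nondecreasing activations have this property. So does $\operatorname{att}_{\mathbf z}$, being the gradient of a convex function. A nonincreasing coordinate of an activation is a nondecreasing one followed by a sign change. Therefore
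$$T_i(\mathbf x)=g^r_{\mathbf x}\circ\dots\circ g^1_{\mathbf x}(x_i),$$
where each factor is either a fixed affine map or a monotone operator depending continuously and symmetrically on $\mathbf x$.

Perturb each affine factor to be invertible, and replace each monotone factor $g$ by $g+\varepsilon\,\mathrm{id}$. This changes the composite arbitrarily little on $K$.

An invertible affine map is joined to $\mathrm{id}$ or $R$ through invertible affine maps. The map $g+\varepsilon\,\mathrm{id}$ is joined to $\mathrm{id}$ through the maps $tg+(1-t+t\varepsilon)\,\mathrm{id}$, which are injective by monotonicity. Run all these homotopies at once. At each time, one injective map, symmetric in $\mathbf x$, acts on all the tokens. This is an isovariant homotopy to the inclusion or its reflection. ∎

### 3.3 Two Tokens Cannot Be Labelled

**Theorem 3.5 (Two-token impossibility).** Let $M,N\subset\mathbb R^d$ be disjoint closed oriented manifolds with $\dim M+\dim N+1=d$ and $\operatorname{link}(M,N)\ne0$. No width-$d$ pure transformer labels $(M\sqcup N)^2$.

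*Proof.* Labelling a compact set is an open condition, and $R$ can be absorbed into the head. So if a transformer succeeds, Lemma 3.4 gives a token isotopy $H$ for which $H^1$ succeeds. The maps
$$M\times N\to\mathbb S^{d-1},\qquad \mathbf x\mapsto\frac{H^t_1(\mathbf x)-H^t_2(\mathbf x)}{|H^t_1(\mathbf x)-H^t_2(\mathbf x)|},$$
form a homotopy. At $t=0$ the degree is $\operatorname{link}(M,N)$. At $t=1$ the image lies in an open hemisphere, so the degree is zero. ∎

## 4. Longer Contexts, More Invariants

### 4.1 What Pure Transformers Approximate

Lemma 3.4 turns out to be the only constraint.

**Theorem 4.1 (Exact expressivity).** Let $d\ge2$. A map $K\to(\mathbb R^d)^n$ is a uniform limit of width-$d$ pure transformers if and only if it is a uniform limit of maps $H^1$ or $RH^1$, where $H$ is a token isotopy. Leaky ReLU activations suffice.

*Proof sketch.* With a long prompt, attention can add a linear function of the sum of the tokens to every token. Commutators of this operation with tokenwise diffeomorphisms store statistics of the input in spare prompt tokens and read them back. This yields the flow of any vector field depending symmetrically on the input, and such flows can track any token isotopy. Appendix A gives the full proof. ∎

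**Corollary 4.2 (Labelling criterion).** For $d\ge2$, some pure transformer labels $K$ if and only if $H^1$ labels $K$ for some token isotopy $H$.

This follows because labelling is an open condition.

**Corollary 4.3 (One and two tokens).** Let $d\ge2$.

1. For $n=1$, width-$d$ pure transformers are dense in $C(K,\mathbb R^d)$.
2. For disjoint closed connected oriented $M,N\subset\mathbb R^d$ with $\dim M+\dim N+1=d$, we have $n^*(M\sqcup N)\ge2$ if and only if $\operatorname{link}(M,N)=0$.

*Proof.* For $n=1$, every straight-line homotopy from the inclusion is a token isotopy.

In (2), necessity is Theorem 3.5. Conversely, the space of pairs of distinct points of $\mathbb R^d$ is homotopy equivalent to $\mathbb S^{d-1}$. By Hopf's degree theorem, $M\times N$ contracts in this space to a point of $D_1\times D_2$. Extend to $N\times M$ by symmetry. On $M^2$ and $N^2$, shrink and translate into the correct region. ∎

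Part (1) upgrades a single fold to all continuous maps. By contrast, monotonic feedforward networks need width 4 to approximate all planar maps (Hwang, 2023).

### 4.2 Milnor Invariants

Let $L=L_1\sqcup\dots\sqcup L_c\subset\mathbb R^3$ be a smooth oriented link, with each component a class. For a vector $\alpha=(\alpha_1,\dots,\alpha_c)$ of nonnegative integers, let $K_\alpha$ be the set of sequences with exactly $\alpha_a$ tokens on $L_a$. Then $L^n$ is the disjoint union of the compact sets $K_\alpha$ with $|\alpha|=n$. A multi-index $I$ *fits* $\alpha$ if each $a$ occurs in $I$ at most $\alpha_a$ times.

**Theorem 4.4 (Higher-order impossibility).** If a width-3 pure transformer labels $K_\alpha$, then $\bar\mu_L(I)=0$ for every $I$ that fits $\alpha$.

*Proof sketch.* Place one token on each of $|I|$ parallel copies of components. These tokens sweep out a torus in a configuration space. A token isotopy that sorts them by class forces this torus to be null-homotopic, while a first nonzero Milnor invariant makes it essential. See Appendix B.1. ∎

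The proof uses only a token isotopy on a neighbourhood of $K_\alpha$. It therefore also covers continuous-depth transformers given by locally Lipschitz equivariant vector fields, with any number of heads, since their flows are token isotopies.

### 4.3 Sharp Thresholds

A pure braid is *Brunnian* if deleting any one strand makes it trivial. A *Brunnian move* takes a cylinder meeting $L$ in $m$ straight strands and replaces those strands by a Brunnian braid.

**Lemma 4.5 (Unobserved moves).** If no sequence in $K_\alpha$ has a token on each of the $m$ strands, then a Brunnian move is realized by a token isotopy of $K_\alpha$.

**Theorem 4.6 (Converse).** Suppose that $|\alpha|\le3$, or $\alpha\in\{0,1\}^c$, or $\alpha\in\{0,2\}^c$. Then some width-3 pure transformer labels $K_\alpha$ if and only if $\bar\mu_L(I)=0$ for every $I$ that fits $\alpha$.

Let $\ell(L)$ be the least length of a nonzero Milnor invariant of $L$, or $\infty$ if there is none.

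**Theorem 4.7 (Critical lengths).**

1. Every link satisfies $n^*(L)\le\ell(L)-1$, with equality if $\ell(L)\le4$.
2. For every $n\ge1$, some link with $n+1$ components has $n^*=n$.
3. For every odd $n\ge1$, some link with two components has $n^*=n$.

These three results are proved in Appendices B.2–B.4. They give Table 1. For its FM column, note that a successful feedforward network would label sequences of every length.

## 5. Lifting the Obstruction: Heads and Positions

**Proposition 5.1 (A second head).** Allow one attention layer to concatenate two heads, of dimensions 2 and 1. Then every link can be labelled at every length, still at width 3.

Additive positional encodings replace the input $(x_i)$ by $(x_i+p_i)$. Let $P(n)$ be the infimum of $\max_i|p_i|$ over the encodings with which some pure transformer labels $L^n$.

**Proposition 5.2 (Positional encodings).** If $L$ is not link-homotopic to the unlink, then $P(n)=\Theta(n^{1/3})$ as $n\to\infty$.

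Bounded encodings, such as sinusoidal ones, therefore only postpone failure on the Hopf link or the Borromean rings. Both propositions are proved in Appendix C.

## 6. Conclusion

Whether one attention head can unlink data depends on how many points it must handle at once. It is universal for one token, and further tokens bring in successively longer Milnor invariants.

Corollary 4.2 characterizes $n^*(L)$ for every link in homotopy-theoretic terms. We have not decided whether $n^*(L)=\ell(L)-1$ always holds, and we expect other finite type invariants to intervene at large $n$. We give no bounds on depth or prompt length, and we do not treat causal masks or rotary encodings.

## A. Proof of Theorem 4.1: Realizing Token Isotopies

Necessity is Lemma 3.4. Since $R$ is an affine layer, it remains to approximate $H^1$. We use one cited result (Hwang, 2023, §3.2): *width-$d$ leaky ReLU networks, with slopes allowed to vary by layer, approximate every $C^2$ diffeomorphism of $\mathbb R^d$ uniformly on compact sets.*

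All diffeomorphisms below are smooth and orientation-preserving. We write $y^{(k)}$ for the $k$th coordinate of $y$.

### A.1 Attention simulates sums

A *program* acts on tokens divided into groups. Group 0 consists of the data tokens, initially $x_1,\dots,x_n$. Groups $1,\dots,r$ each consist of one *register*, initially $0$. The program is a finite list of instructions of two kinds:

- **(D)** apply a fixed diffeomorphism of $\mathbb R^d$ to every token of one group;
- **(S)** add $B\sum y$ to every token, where $B$ is a fixed matrix and the sum is over all tokens of all groups.

**Lemma A.1.** The data output of any program is a uniform limit on $K$ of pure transformers.

*Proof.* By continuity we may assume that each $B$ is invertible. Merge the (D) instructions into rounds, each applying one diffeomorphism $h_g$ to each group $g$, so that rounds alternate with (S) instructions.

We may take each $h_g$ to be compactly supported. Indeed, the states range over compact sets, $h_g$ is smoothly isotopic to the identity, and the generating vector field can be cut off. Choose $\rho$ so that all supports, tokens and increments $B\sum y$ lie within $\rho-1$ of the origin.

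Choose centres $o_0=0,o_1,\dots,o_r$ and $2d$ *sites* $\pm\lambda e_k$, all more than $4\rho$ apart. Represent a token $y$ of group $g$ by $o_g+y$. The prompt consists of the registers $o_1,\dots,o_r$ and $N$ *anchors* at each site. Implied constants below are independent of $N$ and $\mathbf x$.

*A (D) round.* Take a single diffeomorphism that acts as $o_g+h_g(\,\cdot-o_g)$ on the $\rho$-ball about each $o_g$, and shrinks the $\rho$-ball about each site to radius $N^{-2}/2$. Approximate it on these balls to within $N^{-2}/2$ by a leaky ReLU network. This executes the round and leaves each anchor within $N^{-2}$ of its site.

*An (S) instruction.* Give the token at $z$ the query $q=B^{-1}z/(2N\lambda^2)$, so that $|q|=O(1/N)$. Anchors exactly at their sites have sum $0$ and second moment $2N\lambda^2I$. Writing $\sum'$ for the sum over data and registers, Taylor expansion gives
$$\sum_j e^{\langle q,z_j\rangle}z_j=B^{-1}z+{\sum}'z_j+O(1/N),\qquad \sum_j e^{\langle q,z_j\rangle}=2dN+O(1).$$
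Hence
$$2dN\,B\operatorname{att}_{\mathbf z}(q)-B\sum_{g=1}^r o_g=z+B\sum y+O(1/N).$$
The left side is an attention layer followed by an affine layer. It executes the instruction, and for large $N$ it leaves each anchor within $\rho$ of its site.

The number of instructions is fixed, and each is a fixed Lipschitz map of the state. The total error is therefore $O(1/N)$. ∎

### A.2 Registers

A *word* is a family of maps $W_{\mathbf x}:\mathbb R^d\to\mathbb R^d$ obtained by composing finitely many fixed diffeomorphisms and translations $y\mapsto y+f(\mathbf x)e_1$. Here each $f:K\to\mathbb R$ is continuous and symmetric.

**Lemma A.2.** For every word $W$, the map $\mathbf x\mapsto(W_{\mathbf x}(x_i))_i$ is a uniform limit of programs.

*Proof.* Let $s=\sum y^{(2)}$, summed over all tokens. The instruction $S_b$ with $B=b\,e_1e_2^{\mathsf T}$ adds $bse_1$ to every token. Let $E$ halve the first coordinate in group $g$. Neither changes $s$. So the sequence $E,S_b,E^{-1},S_{-b}$ adds $bse_1$ to group $g$ and leaves the other groups unchanged. Call this sequence $U_b$.

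Let $g'\ne g$ and $\psi\in C_c^\infty(\mathbb R^d)$. For small $\eta>0$, the map $h(y)=y+\eta\psi(y)e_2$ is a diffeomorphism, which we apply to group $g'$. The sequence $h,U_{1/\eta},h^{-1},U_{-1/\eta}$ adds
$$\Big(\sum_{y\in\text{group }g'}\psi(y)\Big)e_1$$
to each token of group $g$, and changes nothing else.

We can thus store $\sum_j\psi(x_j)$ in a register at the start of a program. At any later time, the same operation in the other direction translates the data by $b\exp\big(\sum_j\psi(x_j)\big)e_1$. For this, use a test function equal to $b\exp y^{(1)}$ on the range of the register.

The functions $\exp\sum_j\psi(x_j)$ include $1$, are closed under products, and separate multisets. By Stone–Weierstrass, their span is dense among continuous symmetric functions on $K$. Approximate each $f$ in the word by an element of this span, using one register per term. ∎

### A.3 Flows that depend on the input

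**Lemma A.3.** Let $v:K\times\mathbb R^d\to\mathbb R^d$ be continuous, symmetric in $\mathbf x$, and uniformly Lipschitz in $y$. For each fixed time, the flow of $\dot y=v(\mathbf x,y)$ is a limit of words, uniformly on compact subsets of $K\times\mathbb R^d$.

*Proof.* Let $\omega$ be a smooth function bounded between positive constants. Replacing $y^{(k)}$ by $\int_0^{y^{(k)}}\omega^{-1}\,dy^{(k)}$ defines a diffeomorphism carrying the field $\omega e_k$ to $e_k$. A rotation then carries $e_k$ to $e_1$. So the flow of $\omega e_k$ for time $f(\mathbf x)$ is a word.

Take a ball containing the 1-neighbourhood of all the relevant trajectories. On this ball, a fine smooth partition of unity approximates $v$ to within $\delta$ by $\sum_l\theta_l(y)v(\mathbf x,y_l)$. Writing $\theta_l=(1+\theta_l)-1$ turns this into a finite sum of fields $f(\mathbf x)\omega(y)e_k$.

Composing their time-$\tau$ flows gives a word of the form
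$$y\mapsto y+\tau v(\mathbf x,y)+\text{error},\qquad|\text{error}|\le\tau\delta+C_\delta\tau^2.$$
By the discrete Grönwall inequality, its iterates differ from Euler's scheme for $v$ by $O(\delta+C_\delta\tau)$. Euler's scheme converges uniformly on compact sets. Choose $\delta$ small, and then $\tau$ small. ∎

### A.4 Tracking a token isotopy

A token isotopy is merely continuous, and distinct tokens can be arbitrarily close. We deal with both facts by choosing a suitable scale for each token.

Fix $\varepsilon>0$ and write $p_i^t=H_i^t(\mathbf x)$. For every $r'>0$ there is $r>0$ such that, for all $\mathbf x,i,j$,
$$\min_t|p_i^t-p_j^t|\le10r\quad\Longrightarrow\quad\max_t|p_i^t-p_j^t|\le r'.\tag{1}$$
Otherwise, compactness would give two tokens that coincide at one time and differ at another, contradicting isovariance.

Choose $\varepsilon/2=r_n>r_{n-1}>\dots>r_0>0$ so that (1) holds for each pair $(r,r')=(r_k,r_{k+1})$. Choose times $0=t_0<\dots<t_M=1$ so that $|p_i^{t_l}-p_i^{t_{l-1}}|\le r_0$ always. Define
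$$\pi^l_{\mathbf x}(y)=\sum_jw_jp_j^{t_l},\qquad w_j=\frac{e^{-\beta|y-p_j^{t_l}|^2}}{\sum_ke^{-\beta|y-p_k^{t_l}|^2}}.$$
Let $\Delta$ bound all the distances $|p_i^t-p_j^t|$, and take $\beta$ so large that $n\Delta e^{-40\beta r_0^2}\le r_0/2$.

The Jacobian of $\pi^l_{\mathbf x}$ is $2\beta$ times a covariance matrix of the points $p_j^{t_l}$, so it is uniformly bounded. Lemma A.3 therefore applies to the flow $F^l_{\mathbf x}$ of $\dot y=\pi^l_{\mathbf x}(y)-y$ for time $\log3$. We claim that
$$|F^M_{\mathbf x}\circ\dots\circ F^1_{\mathbf x}(x_i)-p_i^1|\le\varepsilon.\tag{2}$$

Fix $\mathbf x$ and $i$. The $n-1$ numbers $\max_t|p_i^t-p_j^t|$, $j\ne i$, miss one of the $n$ intervals $(r_k,r_{k+1}]$. Put $r=r_k$ for this $k$. By (1), each token either stays within $r$ of $p_i^t$ at all times, or stays more than $10r$ away at all times.

Write $p=p_i^{t_l}$, and suppose $|y-p|\le3r$. A token of the second kind is at least $7r$ from $y$, so its weight is at most $e^{-40\beta r^2}$. Thus $|\pi^l_{\mathbf x}(y)-p|\le3r/2$. The $3r$-ball about $p$ is therefore forward invariant, and variation of constants gives
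$$|F^l_{\mathbf x}(y)-p|\le\tfrac13\cdot3r+\tfrac23\cdot\tfrac{3r}2=2r.$$
A point within $2r$ of $p_i^{t_{l-1}}$ is within $3r$ of $p_i^{t_l}$. Since $x_i=p_i^0$, induction on $l$ proves (2).

By Lemma A.3, the composite in (2) is a locally uniform limit of words. Lemmas A.2 and A.1 finish the proof of Theorem 4.1. ∎

## B. Proofs for Section 4: Links

Let $\operatorname{Conf}_m(D)$ be the space of $m$-tuples of distinct points of $D$. For an $m$-component link $L'$, let
$$\kappa(L'):L'_1\times\dots\times L'_m\to\operatorname{Conf}_m(\mathbb R^3)$$
be the inclusion. It is null-homotopic if $L'$ is link-homotopically trivial. We use the following results.

- **(F1)** A link is link-homotopically trivial if and only if all its $\bar\mu(I)$ with distinct indices vanish (Milnor, 1954).
- **(F2)** If $L'$ consists of zero-framed parallels, with $L'_k$ parallel to $L_{h(k)}$, then $\bar\mu_{L'}(J)=\bar\mu_L(h(J))$ (Milnor, 1957, Theorem 7). The invariant $\bar\mu(I)$ is cyclically symmetric, depends only on the components named in $I$, and vanishes if only one is named.
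- **(F3)** If all proper sublinks of $L'$ are link-homotopically trivial and $\kappa(L')$ is null-homotopic, then $L'$ is link-homotopically trivial (Koschorke, 1997, Theorem 6.1 and Corollary 6.2; Cohen et al., 2015).
- **(F4)** Every knot can be unknotted by Δ-moves (Murakami and Nakanishi, 1989).
- **(F5)** Suppose $\bar\mu(I)=0$ whenever no index occurs in $I$ more than twice. Then the link can be made trivial by Δ-moves, each with its three strands on a single component (Yasuhara, 2009, Corollary 1.5).

Up to mirror image, a Δ-move exchanges the braids $\sigma_1\sigma_2^{-1}\sigma_1$ and $\sigma_2\sigma_1^{-1}\sigma_2$. Their quotient is the Borromean braid $(\sigma_1\sigma_2^{-1})^3$. So, up to isotopy, a Δ-move is a Brunnian move on three strands.

### B.1 Proof of Theorem 4.4

Suppose $I=i_1\cdots i_m$ is a shortest multi-index that fits $\alpha$ and has $\bar\mu_L(I)\ne0$. By compactness, the transformer still succeeds when each $L_a$ is thickened to a thin closed tube. Inside the tubes choose disjoint zero-framed parallels $L'_k$ of $L_{i_k}$, for $k=1,\dots,m$. By (F1), (F2) and minimality, every proper sublink of $L'$ is link-homotopically trivial, but $L'$ is not.

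Corollary 4.2 gives a token isotopy that labels the thickened $K_\alpha$. Let the first $m$ tokens range over $L'_1\times\dots\times L'_m$, and fix the remaining inputs so that the counts equal $\alpha$. The first $m$ tokens then trace a homotopy from $\kappa(L')$ to a map $\kappa'$ with values in
$$\prod_a\operatorname{Conf}_{|S_a|}(D_a)\subset\operatorname{Conf}_m(\mathbb R^3),\qquad S_a=\{k:i_k=a\}.$$
The product is over nonempty $S_a$. Each $S_a$ is a proper subset of $\{1,\dots,m\}$, by the last assertion of (F2).

Forget the tokens outside $S_a$. This shows that the $a$th factor of $\kappa'$ is homotopic, in $\operatorname{Conf}_{|S_a|}(\mathbb R^3)$, to a projection followed by $\kappa$ of a proper sublink. It is therefore null-homotopic there.

Since $D_a$ is open and convex, radial shrinking shows that $\operatorname{Conf}_{|S_a|}(D_a)\to\operatorname{Conf}_{|S_a|}(\mathbb R^3)$ is a weak homotopy equivalence. So every factor of $\kappa'$ is null-homotopic in its own target. Hence $\kappa'$ and $\kappa(L')$ are null-homotopic, contradicting (F3). ∎

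### B.2 Proof of Lemma 4.5

Write the cylinder as $\mathbb D^2\times[0,1]$, with strands $J_k=\{b_k\}\times[0,1]$, and let $\beta$ be the Brunnian braid. Let $\Omega$ be the convex space of $m$-tuples of loops in the open disc, the $k$th based at $b_k$. For $S\subsetneq\{1,\dots,m\}$, let $\Omega_S\subset\Omega$ consist of the tuples whose strands indexed by $S$ form a braid isotopic to the trivial one.

Every $\Omega_S$ contains both $\beta$ and the straight braid, and $\Omega_{S'}\subset\Omega_S$ when $S\subset S'$. Also, $\Omega_S$ is the product of a convex set with one component of the loop space of a planar configuration space. Planar configuration spaces are aspherical (Fadell and Neuwirth, 1962), so $\Omega_S$ is weakly contractible.

Let $\Sigma$ be the standard simplex in $\mathbb R^m$. For a nonempty face $\sigma$, let $S(\sigma)$ be the proper set of coordinates that vanish on it. There is a continuous map $\Gamma:\Sigma\times[0,1]\to\Omega$ such that $\Gamma(u,0)$ is straight, $\Gamma(u,1)=\beta$, and
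$$\Gamma(\sigma\times[0,1])\subset\Omega_{S(\sigma)}\quad\text{for every face }\sigma.$$
Construct it by induction on $\dim\sigma$. At each step, the boundary of $\sigma\times[0,1]$ already maps into $\Omega_{S(\sigma)}$, and weak contractibility gives the extension.

For $\mathbf x\in K_\alpha$, define $u(\mathbf x)\in\Sigma$ by normalizing the numbers $\min_i\operatorname{dist}(x_i,J_k)$. By hypothesis they are not all zero. The function $u$ is continuous and symmetric.

At time $t$, send a token $(b_k,s)\in J_k$ to $(\Gamma(u(\mathbf x),t)_k(s),s)$, and leave tokens outside the cylinder fixed. Occupied strands have $u_k=0$, so they remain disjoint. Distinct tokens on one strand keep their distinct heights. This is a token isotopy, and at $t=1$ it performs the move. ∎

### B.3 Proof of Theorem 4.6

Necessity is Theorem 4.4. For sufficiency, fix one head whose regions $D_a$ are nonempty parallel slabs, and discard the components with $\alpha_a=0$. The following operations induce isovariant homotopies on $K_\alpha$, which can be concatenated:

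- an isotopy of the link;
- a link homotopy in which only components with $\alpha_a=1$ cross themselves;
- a Δ-move with all three strands on a component with $\alpha_a\le2$, by Lemma 4.5.

By Corollary 4.2, it suffices to move each $L_a$ into $D_a$ by these operations. This is immediate if one component remains, or if the link is trivial. The case $\alpha\in\{0,1\}^c$ now follows from (F1), and the case $\alpha\in\{0,2\}^c$ from (F5).

For $|\alpha|\le3$, the only other case has two tokens on a component $X$ and one on a component $Y$, with $\operatorname{link}(X,Y)=0$. Unknot $X$ using (F4). Each Δ-move can be performed in a thin neighbourhood of an arc meeting its three strands, so by general position it can be made to miss $Y$. The linking number stays zero.

The complement of the unknot has fundamental group $\mathbb Z$, so $Y$ is now null-homotopic in it. A homotopy of $Y$ then gives the unlink. ∎

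### B.4 Proof of Theorem 4.7

All our constructions use the same head. So token isotopies on the separate sets $K_\alpha$ combine into one on $L^n$. Part (1) now follows from Theorems 4.4 and 4.6.

**Part (2).** Put $m=n+1$. Let $\beta$ be the pure braid whose first $m-1$ strands are straight and whose last strand traces the commutator
$$[\cdots[[g_1,g_2],g_3],\dots,g_{m-1}]$$
of their meridians. It is Brunnian, so all proper sublinks of its closure $\hat\beta$ are trivial.

Up to one overall sign, the invariants $\bar\mu_{\hat\beta}(j_1\cdots j_{m-1}m)$ with distinct indices are the coefficients of the Lie polynomial
$$[\cdots[[Z_1,Z_2],Z_3],\dots,Z_{m-1}].\tag{3}$$
In particular $\bar\mu_{\hat\beta}(1\cdots m)=\pm1$, so $n^*(\hat\beta)\le n$. A sequence of length $n$ misses a component, and the remaining sublink is trivial. So $n^*(\hat\beta)=n$.

**Part (3).** For $n=1$, use the Hopf link. Otherwise $m=n+1\ge4$ is even. Isotope a two-component unlink $O$ so that it meets a cylinder in $m$ upward strands, with strand $k$ on component $h(k)$. Here $h(1)=h(m)=2$, and $h(k)=1$ for all other $k$.

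Insert $\beta$ to obtain a link $L$. As $n<m$, Lemma 4.5 applies to every $K_\alpha$ with $|\alpha|=n$. Running its homotopy backwards gives $n^*(L)\ge n$.

The upper bound uses a standard band-sum computation (compare Cochran, 1990). Write $\gamma_k$ for the lower central series. Let $\lambda_k$ be the zero-framed longitude of strand $k$ of $\beta$, as a word in the bottom meridians $g_1,\dots,g_m$. Since $\beta$ is Brunnian, its Milnor invariants that omit an index vanish. Hence $\lambda_k\in\gamma_{m-1}$.

Let $g_k'$ denote the top meridians. The groups of $O$ and $L$ are quotients of the group of the link complement outside the cylinder, by the respective relations
$$g'_k=g_k\qquad\text{and}\qquad g'_k=\lambda_k^{-1}g_k\lambda_k.$$
These agree modulo $\gamma_m$. So both groups have the same quotient by $\gamma_m$, namely that of the free group on two meridians.

In this quotient each $\lambda_k$ is central and depends only on the homology classes of the $g_j$. The longitudes of $O$ are trivial, so the longitude of $L_a$ is $\prod_{h(k)=a}\lambda_k$. Taking Magnus coefficients gives
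$$\bar\mu_L(I)=\sum_{h(J)=I}\bar\mu_{\hat\beta}(J)\qquad(|I|=m),$$
with no indeterminacy. Only permutations $J$ of $1,\dots,m$ contribute.

Take $I=21\cdots12$. Then $J$ is $(1,\tau,m)$ or $(m,\tau,1)$, where $\tau$ is an ordering of $2,\dots,m-1$. By cyclic symmetry, the latter may be replaced by $(\tau,1,m)$. The polynomial (3) has exactly one monomial beginning with $Z_1$, with coefficient $1$. It has exactly one ending with $Z_1$, with coefficient $(-1)^{m-2}=1$. Thus $\bar\mu_L(I)=\pm2$, and $n^*(L)\le n$. ∎

## C. Proofs for Section 5: Heads and Positions

*Proof of Proposition 5.1.* Choose a regular diagram of $L$ and a set of crossings whose change gives the unlink. By an ambient diffeomorphism, place $L$ over this diagram so that both heights are negative at the chosen crossings and both are positive at the others. The fold
$$\phi(z)=\big(z^{(1)},z^{(2)},\tanh^2(z^{(3)}/2)\big)$$
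changes exactly the chosen crossings. A second diffeomorphism moves the resulting unlink into the decision regions. By Hwang's theorem, it remains to approximate $\phi$.

For the list $\mathbf z$ of the four points $(1,0,\pm1)$ and $(-1,\pm1,0)$, direct calculation gives
$$\operatorname{att}_{\mathbf z}(\eta z^{(1)},\eta z^{(2)},0)^{(1,2)}=\eta\big(z^{(1)},z^{(2)}/2\big)+O(\eta^2),\qquad\operatorname{att}_{\mathbf z}(0,0,z^{(3)})^{(1)}=\tanh^2(z^{(3)}/2).$$
These are heads of dimensions 2 and 1. For small $\eta$, a linear rescaling of their concatenation approximates $\phi$.

Take as prompt $N$ copies of the preimages of the four points under the first diffeomorphism. With $\eta$ fixed, the influence of the $n$ data tokens on both heads tends to zero as $N\to\infty$. Sufficiently accurate feedforward sublayers complete the construction. ∎

*Proof of Proposition 5.2.* Let $\delta$ be the least distance between components of $L$. Suppose $c$ encodings $p_{i_1},\dots,p_{i_c}$ are pairwise less than $\delta$ apart. The curves $L_a+tp_{i_a}$ remain disjoint for $0\le t\le1$, so at $t=1$ they form a link isotopic to $L$.

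Fix the inputs at the other positions and move them into the prompt. A successful transformer then labels $K_{(1,\dots,1)}$ for this link, contradicting Theorem 4.4 and (F1). A ball of radius $P$ is covered by $O((1+P/\delta)^3)$ sets of diameter less than $\delta$, and we have shown that each holds fewer than $c$ encodings. Hence $P(n)=\Omega(n^{1/3})$.

Conversely, choose the $p_i$ on a lattice with spacing greater than $\operatorname{diam}L$, within distance $O(n^{1/3})$ of the origin. The encoded sequences and their permutations form a disjoint union of tori, which permutations move freely.

On one torus from each orbit, use the collision-free homotopy $p_i+(1-t)x_i$. Then move the constant configuration $(p_i)$ into the correct decision regions along a path in the connected space $\operatorname{Conf}_n(\mathbb R^3)$. Extend by symmetry and apply Theorem 4.1. ∎
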